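\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage[margin=1.35in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{question*}{Question}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\hyprk}{rk_{hyp}}
\DeclareMathOperator{\mr}{mr}
\DeclareMathOperator{\hr}{hr}
\DeclareMathOperator{\tri}{tri}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Support-based lower bounds and hyperbolicity cones]{Support-based lower
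bounds for factorizations through hyperbolicity cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A nonnegative matrix has hyperbolic rank at most $d$ if it factors through the
cone of a hyperbolic polynomial of degree at most $d$, in any number of
variables. Allowing only determinants gives the positive semidefinite rank. For
that rank, Lee and Theis proved that the best lower bound obtainable from the
support is the minimum rank of a matrix with the same support.

We show that this does not extend to hyperbolic rank, even approximately. There
are $(n\times n)$-supports which occur in degree $9$ and have minimum rank
$\Omega(n^{1/3})$. For each fixed $\eps>0$, degree $O(\eps^{-2})$ allows minimum
rank $\Omega(n^{1/2-\eps})$. The minimum rank is bounded in degree $2$ and
unbounded in degree $3$. On the other hand, some supports of triangular rank at
most $3$ force the degree to exceed $n^{1/4}$.
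\end{abstract}

\maketitle

\section{Introduction}

Throughout, polynomials have real coefficients. A form $h$ of degree $d\ge1$ on
$\RR^N$ is \emph{hyperbolic} with respect to $e\in\RR^N$ if $h(e)>0$ and, for
every $x\in\RR^N$, all roots of $t\mapsto h(te-x)$ are real. These roots are the
\emph{eigenvalues} of $x$. The points without a negative eigenvalue form the
\emph{hyperbolicity cone} $\Lambda$ of $h$, and $\Lambda^*$ denotes the set of
linear functionals which are nonnegative on $\Lambda$.

A nonnegative $(m\times n)$-matrix $T$ \emph{factors through} $\Lambda$ if
$T(k,\ell)=y_\ell(x_k)$ for some $x_1,\dots,x_m\in\Lambda$ and
$y_1,\dots,y_n\in\Lambda^*$. We call the least degree for which this is possible
the \emph{hyperbolic rank} $\hyprk(T)$. The number $N$ of variables is not
restricted. If $h$ is required to be a product of variables, the least degree is
the nonnegative rank. If $h$ is required to be the determinant on Hermitian
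matrices, it is the complex positive semidefinite rank. These ranks govern the
sizes of linear and semidefinite formulations of optimization problems
\cite{Yannakakis,GPT}.

Write $\supp(T)$ for the 0/1-matrix which marks the non-zero entries of $T$. For
a 0/1-matrix $M\ne0$, put
\begin{align*}
 \mr(M)&:=\min\bigl\{\rk(T)\bigm| \supp(T)=M,\ T\text{ complex}\bigr\},\\
 \hr(M)&:=\min\bigl\{\hyprk(T)\bigm| \supp(T)=M,\ T\ge0\bigr\}.
\end{align*}
The first number is the \emph{minimum rank}, or nondeterministic rank
\cite{deWolf}. The second is the strongest lower bound on hyperbolic rank which
can be deduced from the support $M$. Lee and Theis \cite[Theorem~1.1]{LeeTheis}
proved that the corresponding number for positive semidefinite rank is exactly
$\mr(M)$. They deduced that positive semidefinite rank is at least the
\emph{triangular rank} $\tri(M)$, the largest order of a submatrix which, up to
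permutations, is triangular with non-zero diagonal. This consequence holds for
all hyperbolicity cones, because a chain of non-empty faces has at most $d+1$
members \cite{Renegar,SaundersonChains}. Hence
\begin{equation}\label{eq:sandwich}
 \tri(M)\le\hr(M)\le\mr(M).
\end{equation}
Since the consequence extends, one may hope that the theorem does too, perhaps
with some loss.

\begin{question*}
Is the minimum rank of a support bounded by a function of the degree of a
hyperbolicity cone in which that support occurs?
\end{question*}

The closest earlier work concerns the rank function of a hyperbolic polynomial,
which counts non-zero eigenvalues. Br\"and\'en \cite{Branden} used the V\'amos
matroid to show that it need not be proportional to the rank function of any
subspace arrangement. Amini and Br\"and\'en \cite{AminiBranden} found infinitely
many non-representable hyperbolic matroids, and observed that the non-Pappus and
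non-Desargues matroids are hyperbolic. These results exclude linear
representations with prescribed dimensions. To our knowledge, they leave open
even whether $\mr(M)=O(\hr(M))$.

Hyperbolicity cones may also require very large semidefinite descriptions
\cite{RRSW}, and according to a recent preprint some have no semidefinite lift
at all \cite{OpenAI}. Statements of this kind do not by themselves say anything
about supports. For instance, matrices which factor through Lorentz cones have
unbounded positive semidefinite rank, but their supports have minimum rank at
most $2$.

We answer the question in the negative. At constant degree, the minimum rank can
be a power of the size of the matrix.

\begin{theorem}\label{thm:main}
For all integers $t,n\ge1$ there is an $(n\times n)$ 0/1-matrix $M$ with
\[
 \hr(M)\le(t+2)^2
 \qquad\text{and}\qquad
 \mr(M)\ge\frac1{48}\Bigl(\frac n{4t}\Bigr)^{t/(2t+1)}.
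\]
\end{theorem}

Taking $t=1$ gives degree $9$ and minimum rank $\Omega(n^{1/3})$. Taking
$t=\lceil\log_2n\rceil$ gives degree $O(\log^2n)$ and minimum rank
$\Omega(\sqrt{n/\log n})$. We also determine the first degree in which the
theorem of Lee and Theis fails.

\begin{theorem}\label{thm:cubic}\leavevmode
\begin{enumerate}[(a)]
\item If $M\ne0$ and $\hr(M)\le2$, then $\hr(M)=\mr(M)$.
\item For every integer $t\ge3$ there is a square 0/1-matrix $M$ of order
 $n=t^t$ with $\hr(M)\le3$ and $\mr(M)>(t-2)/16=\Omega(\log n/\log\log n)$.
\end{enumerate}
\end{theorem}

One might now suspect that long chains of faces are the only obstruction which a
support can reveal. However, the first inequality in \eqref{eq:sandwich} can
also be loose by a power of $n$.

\begin{theorem}\label{thm:spectral}
Let $M$ be an $(n\times n)$ 0/1-matrix with exactly $D$ zeros in each row and
each column, where $0<D<n$. Let $\lambda$ be the second largest singular value
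of the matrix $Z$ given by $Z(k,\ell)=1-M(k,\ell)$. Then $\hr(M)\ge D/\lambda$.

In particular, if $Z$ is the incidence matrix of a finite projective plane, then
$\tri(M)\le3$ and $\hr(M)>n^{1/4}$.
\end{theorem}

Behind Theorem~\ref{thm:main} is a statement about faces. Take any finite
configuration of points and lines in the real plane, and delete any set of
incidences. What remains is a pattern of inclusions between faces of a
hyperbolicity cone of degree $9$. Section~\ref{sec:posets} gives the general
form of this statement.

\section{Factorizations}\label{sec:fact}

Hyperbolic rank has the same meaning for optimization as the other two ranks. If
a polytope is a linear image of an affine section of $\Lambda$ which meets the
interior of $\Lambda$, then its slack matrix factors through $\Lambda$
\cite{GPT}. The degree of $h$ is the parameter of the self-concordant barrier
$-\log h$ \cite{Guler}. Our proofs need only the following basic facts.

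\begin{theorem}[G\aa rding \cite{Garding}; see also
\cite{Renegar}]\label{thm:garding}
Let $h$ be hyperbolic with respect to $e$. Then $\Lambda$ is a closed convex
cone, and its interior is the connected component of $\{x\mid h(x)\ne0\}$ which
contains $e$. Moreover, $h$ is hyperbolic with respect to every interior point
of $\Lambda$, with the same cone.
\end{theorem}

In particular, $h\ge0$ on $\Lambda$. If $z,x\in\Lambda$ and $h(z)=0$, then
$h(z+tx)$ is nonnegative for $t\ge0$ and vanishes at $t=0$. Therefore
\begin{equation}\label{eq:gradient}
 z\in\Lambda,\quad h(z)=0
 \qquad\Longrightarrow\qquad \nabla h(z)\in\Lambda^*.
\end{equation}
Each polynomial which we construct has one variable for each row of the matrix,
and its cone contains the nonnegative orthant. The points $x_k$ are the unit
vectors, and the functionals $y_\ell$ come from \eqref{eq:gradient}.

\section{Poset embeddings}\label{sec:posets}

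Our main tool says that zeros of a low-rank matrix can be removed at will,
provided that the points on each hyperplane are in general position within it.

\begin{proposition}\label{prop:delete}
Let $r\ge3$, and let $a_1,\dots,a_m,b_1,\dots,b_n\in\RR^r$ be non-zero vectors
such that
\begin{enumerate}[(i)]
\item the hyperplanes $b_1^\perp,\dots,b_n^\perp$ are distinct, and
\item for each $\ell$, any $r-1$ or fewer of the vectors $a_k\in b_\ell^\perp$,
 taken with distinct indices, are linearly independent.
\end{enumerate}
Let $M\ne0$ be any $(m\times n)$ 0/1-matrix such that $M(k,\ell)=0$ implies
$\ip{a_k}{b_\ell}=0$. Then $\hr(M)\le r^2$.
\end{proposition}

For $r=3$, both conditions hold for any distinct points and distinct lines of
the real projective plane. By Theorem~\ref{thm:spectral}, no constant bound is
valid if the real plane is replaced by arbitrary finite ones.

An \emph{embedding} of posets is a map $j$ such that $F\le G$ holds exactly when
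$j(F)\le j(G)$. Suppose that $T(k,\ell)=y_\ell(x_k)$ has support $M$. Let $F_k$
be the smallest face of $\Lambda$ containing $x_k$, and let
$G_\ell:=\Lambda\cap\ker y_\ell$. Then $F_k\subseteq G_\ell$ exactly when
$M(k,\ell)=0$. By \cite[Theorem~1.1 and Proposition~3.4]{LeeTheis}, subspaces of
$\CC^q$ with this pattern of inclusions exist only if $q\ge\mr(M)$. So
Theorem~\ref{thm:main} has the following consequence.

\begin{corollary}
There is a constant $c>0$ with the following property. For every $n$, some
hyperbolicity cone of degree at most $9$ has a set of at most $2n$ faces which,
ordered by inclusion, does not embed in the subspace lattice of $\CC^q$ for any
$q<cn^{1/3}$. \qed
\end{corollary}

No condition is placed here on the dimensions of the subspaces, and the
embedding need not preserve meets or joins.

\section{Proofs of the theorems and of Proposition~\ref{prop:delete}}

For $z\in\RR^m$ and $S\subseteq\{1,\dots,m\}$, write $z^S:=\prod_{k\in S}z_k$
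and $z(S):=\sum_{k\in S}z_k$. Let $S^c$ be the complement of $S$, let $\one_S$
be its indicator vector, and let $\one$ be the all-ones vector. The vector
$z_{-k}$ is $z$ with its $k$th coordinate deleted. We denote the elementary
symmetric polynomials by $\sigma_j$, with $\sigma_0=1$ and $\sigma_{-1}=0$.
Given $m\ge r\ge3$, set
\[
 f_k(z):=\sum_{|S|=r,\ k\in S}z^S=z_k\,\sigma_{r-1}(z_{-k}).
\]
We begin by stating four lemmas.

\begin{lemma}\label{lem:criterion}
Let $m\ge r\ge3$, and let $P(z)$ be a symmetric $(q\times q)$-matrix whose
entries are forms of degree $r$ in $z_1,\dots,z_m$. Assume that
\begin{enumerate}[(a)]
\item $P(z)$ is positive definite whenever all $z_k$ are positive, and
\item $-\sigma_{r-2}(z)P(z)$ is positive semidefinite whenever $z\in\RR^m$ and
 $\sigma_{r-1}(z)=0$.
\end{enumerate}
Then $\det P$ is hyperbolic of degree $qr$ with respect to $\one$, and its cone
contains $\RR^m_+$.
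\end{lemma}

\begin{lemma}\label{lem:estimate}
Let $m\ge r\ge3$, let $z\in\RR^m$ satisfy $\sigma_{r-1}(z)=0$, and put
$\gamma_k:=-\sigma_{r-2}(z)f_k(z)$. Then $\gamma_k\ge0$ for all $k$. Moreover,
if $|S|=r$ and $i,j$ are distinct elements of $S$, then
\[
 \bigl|\sigma_{r-2}(z)\,z^S\bigr|
 \le(r-1)\binom m{r-2}\sqrt{\gamma_i\gamma_j}.
\]
\end{lemma}

\begin{lemma}\label{lem:config}
Let $t\ge1$, let $p$ be a prime, and put $n_0:=t\lceil p^{1/t}\rceil p^2$. There
are vectors $a_1,\dots,a_{2n_0}$ and $b_1,\dots,b_{n_0}$ in $\RR^{t+2}$ which
satisfy the hypotheses of Proposition~\ref{prop:delete}, and for which exactly
$pn_0$ of the products $\ip{a_k}{b_\ell}$ vanish.
\end{lemma}

\begin{lemma}\label{lem:count}
Fix all but $E\ge1$ entries of an $(m\times n)$ 0/1-matrix. All but a fraction
$2^{-E/4}$ of the $2^E$ completions have minimum rank greater than
$E/(8(m+n))$.
\end{lemma}

The first two lemmas yield Proposition~\ref{prop:delete}. The last two are
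variants of known arguments, and they turn the proposition into
Theorem~\ref{thm:main}.

Lemma~\ref{lem:criterion} is a matrix form of the classical interlacing
criterion; see \cite{KPV} for interlacers of hyperbolic polynomials and their
convexity.

\begin{proof}[Proof of Lemma~\ref{lem:criterion}]
Let $z\in\RR^m$ have distinct coordinates. The polynomial
$t\mapsto\sigma_{r-1}(z+t\one)$ is a positive multiple of an iterated derivative
of $\prod_k(t+z_k)$. By Rolle's theorem it has simple real roots
$t_1,\dots,t_{r-1}$. Its derivative is $(m-r+2)\sigma_{r-2}(z+t\one)$. Writing
$z^{(j)}:=z+t_j\one$, we obtain the partial fraction expansion
\[
 \frac{P(z+t\one)}{\sigma_{r-1}(z+t\one)}
 =tC+C_0-\sum_{j=1}^{r-1}\frac{R_j}{t-t_j},
 \qquad
 R_j=\frac{-P(z^{(j)})}{(m-r+2)\,\sigma_{r-2}(z^{(j)})}.
\]
The matrices $C$, $C_0$ and $R_j$ are real and symmetric. By (a),
$C=P(\one)/\sigma_{r-1}(\one)$ is positive definite. By (b), each $R_j$ is
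positive semidefinite.

Let $t$ be non-real, and let $\Phi$ be the value of the expansion at $t$. For
$0\ne w\in\CC^q$,
\[
 \operatorname{Im}(w^*\Phi w)
 =\operatorname{Im}(t)\Bigl(w^*Cw+\sum_j\frac{w^*R_jw}{|t-t_j|^2}\Bigr)\ne0.
\]
Thus $\Phi$ is non-singular, and $\det P(z+t\one)$ has only real roots. Its
leading coefficient is the constant $\det P(\one)>0$, so by continuity the roots
are real for every $z\in\RR^m$.

Finally, $\det P$ is positive on the open orthant, which is connected and
contains $\one$. By Theorem~\ref{thm:garding}, the cone contains $\RR^m_+$.
\end{proof}

The next proof uses a quantitative form of Newton's inequality. It is implied by
a sum-of-squares identity of Gao and Wagner \cite{GaoWagner}; we include a short
derivation.

\begin{proof}[Proof of Lemma~\ref{lem:estimate}]
Let $\Delta_j:=\sigma_j^2-\sigma_{j-1}\sigma_{j+1}$. We claim that for every
real vector $w$ and every $j\ge0$,
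\begin{equation}\label{eq:newton}
 (j+1)\Delta_j(w)\ge\sum_{|U|=j}(w^U)^2.
\end{equation}
This is clear for $j=0$. For $j\ge1$, the relations
$\sigma_i(w)=\sigma_i(w_{-k})+w_k\sigma_{i-1}(w_{-k})$ give
\begin{equation}\label{eq:identity}
 w_k^2\Delta_{j-1}(w_{-k})
 =w_k\sigma_{j-1}(w_{-k})\,\sigma_j(w)-w_k\sigma_j(w_{-k})\,\sigma_{j-1}(w).
\end{equation}
The sum of the right-hand sides over $k$ is
$j\sigma_j^2-(j+1)\sigma_{j+1}\sigma_{j-1}$. Hence, by induction,
\[
 (j+1)\Delta_j(w)=\sigma_j(w)^2+\sum_kw_k^2\Delta_{j-1}(w_{-k})
 \ge\frac1j\sum_k\ \sum_{|U|=j,\ k\in U}(w^U)^2,
\]
which is \eqref{eq:newton}.

Now apply \eqref{eq:identity} with $w=z$ and $j=r-1$. As $\sigma_{r-1}(z)=0$, we
get $\gamma_k=z_k^2\Delta_{r-2}(z_{-k})$. By \eqref{eq:newton}, $\gamma_k\ge0$
and
\begin{equation}\label{eq:monomial}
 (z^V)^2\le(r-1)\gamma_k\qquad\text{whenever }|V|=r-1\text{ and }k\in V.
\end{equation}

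Consider a monomial $z^U$ of $\sigma_{r-2}$. If $i\notin U$, let $s:=i$.
Otherwise choose $s\in S\setminus U$ with $s\ne j$, which is possible because
$|S\setminus U|\ge2$. In both cases, $U\cup\{s\}$ contains $i$, and
$S\setminus\{s\}$ contains $j$. Each of these sets has $r-1$ elements, so
\eqref{eq:monomial} gives
\[
 |z^Uz^S|=|z^{U\cup\{s\}}|\,|z^{S\setminus\{s\}}|
 \le(r-1)\sqrt{\gamma_i\gamma_j}.
\]
Summing over $U$ finishes the proof.
\end{proof}

We come to the main construction. The obvious polynomial for the full
configuration is $\det\sum_kz_ka_ka_k^\top$. We replace each $z_k$ by $f_k(z)$.
This keeps the incidences, and it leaves enough room in condition (b) of
Lemma~\ref{lem:criterion} for a perturbation which treats each incidence
separately.

\begin{proof}[Proof of Proposition~\ref{prop:delete}]
\emph{Preparation.} We may assume that the $b_\ell$ are unit vectors, that each
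column of $M$ has at least $r$ zeros, and that the $a_k$ span $\RR^r$. Indeed,
for each $\ell$ we can append $r$ vectors of $b_\ell^\perp$, one at a time.
Choose each of them outside the other hyperplanes and outside all spans of at
most $r-2$ earlier vectors, and give it a row whose only zero is in column
$\ell$. Then append one vector lying on none of the hyperplanes, with a row of
ones. The hypotheses are preserved, and removing rows does not increase
hyperbolic rank. Let $m$ denote the new number of rows.

Define
\[
 L_\ell:=\{k\mid\ip{a_k}{b_\ell}=0\},\qquad
 B_\ell:=\{k\mid M(k,\ell)=0\},\qquad
 J_\ell:=L_\ell\setminus B_\ell.
\]
Thus $J_\ell$ lists the incidences to be deleted from column $\ell$. By (i) and
(ii),
\begin{equation}\label{eq:intersection}
 |L_\ell\cap L_{\ell'}|\le r-2\qquad\text{for }\ell\ne\ell'.
\end{equation}
For a number $\eps>0$ to be chosen, put
\[
 g_\ell(z):=\sum_{S\subseteq L_\ell,\ |S|=r}|S\cap J_\ell|\,z^S,
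 \qquad
 P(z):=\sum_{k=1}^mf_k(z)\,a_ka_k^\top+\eps\sum_{\ell=1}^ng_\ell(z)\,\Id.
\]
Our polynomial is $h:=\det P$, of degree $r^2$.

\smallskip
\emph{Hyperbolicity.} Condition (a) of Lemma~\ref{lem:criterion} holds because
the $a_k$ span $\RR^r$. To check (b), fix a real $z$ with $\sigma_{r-1}(z)=0$,
and let $\gamma$ be as in Lemma~\ref{lem:estimate}. Set
\[
 K:=r\binom mr(r-1)\binom m{r-2}.
\]
Let $F$ be any set of indices such that $\{a_k\mid k\in F\}$ does not span
$\RR^r$. We claim that
\begin{equation}\label{eq:claim}
 -\sigma_{r-2}(z)\,g_\ell(z)\ge-K^2\gamma(F^c)\qquad\text{for every }\ell.
\end{equation}

Suppose first that $|F\cap L_\ell|\le r-2$. Then each $r$-subset of $L_\ell$ has
two elements $i,j\notin F$, and for these
$\sqrt{\gamma_i\gamma_j}\le\gamma(F^c)$. Lemma~\ref{lem:estimate} gives
$|\sigma_{r-2}(z)g_\ell(z)|\le K\gamma(F^c)$, which implies \eqref{eq:claim}.

Suppose next that $|F\cap L_\ell|\ge r-1$. By (ii), the vectors indexed by
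$F\cap L_\ell$ span $b_\ell^\perp$. Hence $F\subseteq L_\ell$. We write
\[
 g_\ell=\sum_{j\in J_\ell}f_j
 -\sum_{S\not\subseteq L_\ell,\ |S|=r}|S\cap J_\ell|\,z^S.
\]
Every set which contributes to the last sum contains some $j\in J_\ell$ and some
$i\notin L_\ell$. By Lemma~\ref{lem:estimate},
\[
 -\sigma_{r-2}(z)\,g_\ell(z)
 \ge\gamma(J_\ell)-K\sqrt{\gamma(J_\ell)\,\gamma(L_\ell^c)}
 \ge-\frac{K^2}4\,\gamma(L_\ell^c).
\]
Since $L_\ell^c\subseteq F^c$, this proves \eqref{eq:claim}.

By compactness, there is $\kappa>0$, depending only on the $a_k$, with the
following property: for every unit vector $v$, every basis chosen from the $a_k$
has a member with $\ip{a_k}v^2\ge\kappa$. Given $v$, we may therefore apply
\eqref{eq:claim} to $F:=\{k\mid\ip{a_k}v^2<\kappa\}$. We obtain
\begin{align*}
 -\sigma_{r-2}(z)\,v^\top P(z)v
 &=\sum_k\gamma_k\ip{a_k}v^2-\eps\sum_\ell\sigma_{r-2}(z)\,g_\ell(z)\\
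 &\ge(\kappa-\eps nK^2)\,\gamma(F^c).
\end{align*}
Choose $\eps:=\kappa/(nK^2)$, which depends on neither $z$ nor $v$. Then (b)
holds. So $h$ is hyperbolic, and its cone $\Lambda$ contains $\RR^m_+$.

\smallskip
\emph{The factorization.} Fix $\ell$, and let $u:=\one_{B_\ell}\in\Lambda$ and
$\beta:=|B_\ell|\ge r$. For $\ell'\ne\ell$, every monomial of $g_{\ell'}$ has at
least two variables outside $B_\ell$, by \eqref{eq:intersection}. Hence
$g_{\ell'}$ and its gradient vanish at $u$. Also,
\[
 g_\ell(u)=0,\qquad \nabla g_\ell(u)=\binom\beta{r-1}\one_{J_\ell},\qquad
 \nabla f_k(u)=\binom\beta{r-1}\one_{\{k\}}\quad\text{for }k\notin B_\ell.
\]
It follows that $P(u)=\binom{\beta-1}{r-1}\sum_{k\in B_\ell}a_ka_k^\top$. By
(ii), this positive semidefinite matrix has kernel $\RR b_\ell$. So $h(u)=0$,
and the adjugate of $P(u)$ is $c\,b_\ell b_\ell^\top$ for some $c>0$. Jacobi's
formula for the derivative of a determinant gives
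\[
 \nabla h(u)=c\Bigl(\sum_{k\notin L_\ell}\ip{a_k}{b_\ell}^2\,\nabla f_k(u)
 +\eps\nabla g_\ell(u)\Bigr).
\]
By \eqref{eq:gradient}, this functional belongs to $\Lambda^*$. Let $y_\ell$ be
its quotient by $c\binom\beta{r-1}$, and let $x_k:=\one_{\{k\}}\in\Lambda$. Then
\[
 y_\ell(x_k)=
 \begin{cases}
 \ip{a_k}{b_\ell}^2&\text{if }k\notin L_\ell,\\
 \eps&\text{if }k\in J_\ell,\\
 0&\text{if }k\in B_\ell.
 \end{cases}
\]
This matrix has support $M$.
\end{proof}

Lemma~\ref{lem:config} combines the grid construction of Elekes \cite{Elekes}
with the moment curve modulo $p$, a device which goes back to Erd\H os (see
\cite{Roth}). Related lattice configurations appear in \cite{BrassKnauer}.

\begin{proof}[Proof of Lemma~\ref{lem:config}]
Let $s:=\lceil p^{1/t}\rceil$ and $Y:=tsp$, so that $n_0=pY$. Choose a set
$C\subseteq\{0,\dots,s-1\}^t$ with exactly $p$ elements. For
$x\in\{0,\dots,p-1\}$, let $\mu(x)\in\{0,\dots,p-1\}^t$ be the reduction of
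$(x,x^2,\dots,x^t)$ modulo $p$. Take the integer vectors
\begin{align*}
 a_{x,y}&:=(1,\mu(x),y), &&0\le x<p,\quad 0\le y<2Y,\\
 b_{c_0,c}&:=(c_0,c,-1), &&0\le c_0<Y,\quad c\in C.
\end{align*}
No two of the $b_{c_0,c}$ are proportional, which gives (i).

We have $0\le c_0+\ip c{\mu(x)}<2Y$. So each hyperplane $b_{c_0,c}^\perp$
contains exactly one vector $a_{x,y}$ for each of the $p$ values of $x$. For any
$t+1$ or fewer of these vectors, the first $t+1$ coordinates form a Vandermonde
matrix with distinct nodes modulo $p$. The vectors are therefore independent
modulo $p$, and hence over $\RR$. This gives (ii).
\end{proof}

Counting the subgraphs of a dense incidence graph is a familiar way to find
matrices of large rank; see \cite{AMY} for the case of sign rank. We use the
theorem of R\'onyai, Babai and Ganapathy \cite{RBG}: over any field, $E$
polynomials of degree at most $\delta$ in $\nu$ variables have at most
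$\binom{\delta E+\nu}\nu$ zero patterns.

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $\rho:=\lfloor E/(8(m+n))\rfloor$. A matrix of rank at most $\rho$ is a
product of an $(m\times\rho)$-matrix and a $(\rho\times n)$-matrix. Its entries
in the $E$ free positions are thus quadratic polynomials in
$\nu:=\rho(m+n)\le E/8$ variables. The standard estimate
$\binom{2E+\nu}\nu\le\bigl(3(2E+\nu)/\nu\bigr)^\nu$ is increasing in $\nu$. So
the number of zero patterns is at most $51^{E/8}<2^{3E/4}$. This bound also
holds if $\nu=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Q:=(n/(4t))^{t/(2t+1)}$. If $Q<2$, take the all-ones matrix. Otherwise,
Bertrand's postulate gives a prime $p$ with $Q/2<p\le Q$. The configuration of
Lemma~\ref{lem:config} then has $2n_0\le4tp^{2+1/t}\le n$ points.

Put a one in every position where $\ip{a_k}{b_\ell}\ne0$, and leave the other
$pn_0$ entries free. By Proposition~\ref{prop:delete}, every completion $M$
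satisfies $\hr(M)\le(t+2)^2$. By Lemma~\ref{lem:count}, some completion
satisfies
\[
 \mr(M)>\frac{pn_0}{24n_0}>\frac Q{48}.
\]
Padding with zero rows and columns changes neither quantity.
\end{proof}

\subsection{Degrees two and three}

\begin{proof}[Proof of Theorem~\ref{thm:cubic}(a)]
By \eqref{eq:sandwich}, it suffices to show $\mr(M)\le\hr(M)$. We may discard
zero rows and columns. In degree $1$, the dual cone is a ray, so a matrix which
factors through the cone has rank at most $1$.

In degree $2$, there are coordinates in which $h=x_0^2-\|x'\|^2$ and
$\Lambda=\{x_0\ge\|x'\|\}$. Variables which do not occur in $h$ can be ignored,
because the functionals in $\Lambda^*$ do not depend on them. After scaling rows
and columns, a matrix factoring through $\Lambda$ has entries
$1-\ip{u_k}{v_\ell}$ with $\|u_k\|,\|v_\ell\|\le1$. Such an entry vanishes
exactly when $u_k$ and $v_\ell$ are the same unit vector. Choose real numbers
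$\alpha_k,\beta_\ell$ with $\alpha_k=\beta_\ell$ exactly in that case. The
matrix $(\alpha_k-\beta_\ell)$ has the same support and rank at most $2$.
\end{proof}

In degree $3$ we use the scalar case of Lemma~\ref{lem:criterion}. As with the
cubics of Saunderson \cite{SaundersonCubic}, hyperbolicity comes down to a norm
bound on a trilinear form.

\begin{proof}[Proof of Theorem~\ref{thm:cubic}(b)]
Index the rows by the points of the grid $\{1,\dots,t\}^t$, and the columns by
its axis-parallel lines. There are $n=t^t$ of each. On each line $\ell$, choose
a subset $B_\ell$ which contains the first two points of $\ell$. Let
$M(k,\ell)=0$ exactly when $k\in B_\ell$. There are $n(t-2)$ free entries, so
some choice has $\mr(M)>(t-2)/16$ by Lemma~\ref{lem:count}. We show that every
choice has $\hr(M)\le3$.

For each axis $j$ we define two partitions of the grid. The partition
$\mathcal A_j$ groups points by their $j$th coordinate. The partition
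$\mathcal B_j$ consists of the sets $B_\ell$ for lines $\ell$ in direction $j$,
together with singletons for the remaining points. Let $A_j(k)$ and $B_j(k)$ be
the classes of the point $k$. These two classes meet only in $k$. Put
\[
 h_j(z):=\sigma_1(z)\Bigl(2\sigma_2(z)-\sum_{A\in\mathcal A_j}z(A)^2
 -\sum_{B\in\mathcal B_j}z(B)^2\Bigr)
 +2\sum_kz_k\,z(A_j(k))\,z(B_j(k)),
\]
and let $h:=\sum_jh_j$.

We first compute the coefficients of $h_j$. That of $z_k^3$ is $-1-1+2=0$. For
$k\ne k'$, let $a,b\in\{0,1\}$ record whether $k$ and $k'$ share a class of
$\mathcal A_j$ and of $\mathcal B_j$, respectively. Then $ab=0$, and the
coefficient of $z_k^2z_{k'}$ is
\[
 2-(1+2a)-(1+2b)+2(a+b+ab)=0.
\]
For a set $S$ of three points, let $a$ and $b$ count the pairs in $S$ which
share a class of $\mathcal A_j$ and of $\mathcal B_j$. Then $a,b\in\{0,1,3\}$
and $a+b\le3$. The coefficient of $z^S$ is $6-2a-2b+2ab$. It is zero if $S$ lies
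in one class of either partition, and it is $4$ or $6$ otherwise.

So $h$ is multi-affine with nonnegative coefficients. We claim that the
coefficient of $z^S$ in $h$ vanishes exactly when $S$ is contained in some
$B_\ell$. If $S\subseteq B_\ell$ and $\ell$ has direction $j$, then $S$ lies in
a class of $\mathcal B_j$, and in a class of $\mathcal A_i$ for all $i\ne j$.
Conversely, suppose that the coefficient vanishes, and take a coordinate $j$
which is not constant on $S$. Then $S$ must lie in a class of $\mathcal B_j$.
This proves the claim. In particular $h\ne0$, so $h$ is positive on the open
orthant.

Now let $\sigma_2(z)=0$, so that $\sum_kz_k^2=\sigma_1(z)^2$. Fix $j$, and
define $\alpha,\beta\ge0$ by $\alpha^2=\sum_{A\in\mathcal A_j}z(A)^2$ and
$\beta^2=\sum_{B\in\mathcal B_j}z(B)^2$. The map $k\mapsto(A_j(k),B_j(k))$ is
injective, so the Cauchy--Schwarz inequality gives
\[
 \Bigl|\sum_kz_k\,z(A_j(k))\,z(B_j(k))\Bigr|\le|\sigma_1(z)|\,\alpha\beta.
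\]
Hence $-\sigma_1(z)h_j(z)\ge\sigma_1(z)^2(\alpha-\beta)^2\ge0$. We sum over $j$
and apply Lemma~\ref{lem:criterion} with $q=1$ and $r=3$. It shows that $h$ is
hyperbolic and that its cone contains the orthant.

Finally, let $u$ be the indicator vector of the first two points of a line
$\ell$. Then $h(u)=0$, and by the claim $\partial_kh(u)=0$ exactly when
$k\in B_\ell$. By \eqref{eq:gradient}, the functionals $y_\ell:=\nabla h(u)$ and
the points $x_k:=\one_{\{k\}}$ factor a matrix with support $M$.
\end{proof}

\subsection{A spectral bound}

The proof of Theorem~\ref{thm:spectral} follows the plan of Forster's bound for
sign rank \cite{Forster}: normalize the factorization, and then compare with a
singular value. For projective geometries, Br\"and\'en and Gonz\'alez D'Le\'on
\cite{BGD} had shown that the matroid itself is not hyperbolic. The bound here
allows points and lines to be represented by faces of arbitrary rank.

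\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
Let $T(k,\ell)=y_\ell(x_k)$ have support $M$, where the factorization is through
the cone of a polynomial $h$ of degree $d$, hyperbolic with respect to $e$. The
matrix $M$ has constant positive row and column sums, so it is a sum of
permutation matrices. By the theorem of Sinkhorn and Knopp \cite{SK}, a
nonnegative matrix with such a support becomes doubly stochastic after positive
scalings of its rows and columns. We may therefore assume that each row and each
column of $T$ has mean $1$.

Let $\bar x$ be the mean of the $x_k$, and fix $\eta>0$. Adding a small positive
multiple of $e$ to $\bar x$ gives an interior point $e'$ of $\Lambda$ with
$y_\ell(e')\le1+\eta$ for all $\ell$. From now on, eigenvalues are taken with
respect to $e'$. Let $\tr x$ be the sum of the eigenvalues of $x$, and let
$\|x\|^2$ be the sum of their squares. By Newton's identities, these are a
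linear form and a positive semidefinite quadratic form. Since $\tr e'=d$ and
$\tr e\ge0$, we have $\tr\bar x\le d$. Since $x_k\in\Lambda$, we have
$\|x_k\|\le\tr x_k$.

For every $x$, both $\|x\|e'+x$ and $\|x\|e'-x$ lie in $\Lambda$. Hence
$|y_\ell(x)|\le(1+\eta)\|x\|$. After factoring out the null space of
$\|\cdot\|$, we can thus write $y_\ell(x)=\ip x{u_\ell}$ in the associated inner
product, with $\|u_\ell\|\le1+\eta$. Let $\bar u$ be the mean of the $u_\ell$,
and put
\[
 w_k:=\frac1D\sum_\ell Z(k,\ell)\,(u_\ell-\bar u).
\]
Row $k$ of $T$ has mean $1$ and vanishes where $Z(k,\ell)=1$. So
$\ip{x_k}{w_k}=-1$, and therefore $\|w_k\|\ge1/\tr x_k$. By convexity,
\[
 \frac1n\sum_k\|w_k\|^2\ge\frac1{(\tr\bar x)^2}\ge\frac1{d^2}.
\]
On the other hand, $\one$ is a singular vector of $Z$ for its largest singular
value $D$, and the vectors $u_\ell-\bar u$ sum to zero. Hence
\[
 \frac1n\sum_k\|w_k\|^2
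 \le\frac{\lambda^2}{D^2}\cdot\frac1n\sum_\ell\|u_\ell-\bar u\|^2
 \le\frac{\lambda^2}{D^2}(1+\eta)^2.
\]
Letting $\eta\to0$ gives $d\ge D/\lambda$.

For a projective plane of order $q$, we have $n=q^2+q+1$, $D=q+1$, and
$ZZ^\top=q\,\Id+\one\one^\top$. Thus $D/\lambda=(q+1)/\sqrt q>n^{1/4}$. A
triangular submatrix of order $4$ would contain a $(2\times2)$-block of zeros,
which is impossible because two lines share only one point.
\end{proof}

\section{Outlook}

The three quantities in \eqref{eq:sandwich} are now separated, and we do not
know a combinatorial or linear-algebraic description of the middle one. Our
separations concern the degree only. The number of variables must always be at
least $\mr(M)$, and our polynomials use at least one variable per row. The
supports of large minimum rank are obtained by counting, and it would be good to
have explicit ones.

The exponent $1/2$ is the limit of our method. In
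Proposition~\ref{prop:delete}, two hyperplanes share at most $r-2$ points. So
$n$ points and $n$ hyperplanes have $O(\sqrt r\,n^{3/2})$ incidences, and
Lemma~\ref{lem:count} cannot give more than $O(\sqrt{rn})$. Can supports of
constant degree have minimum rank $n^{1-\eps}$? In the other direction, we do not
know the least degree which allows minimum rank $n^{\Omega(1)}$. By
Theorems~\ref{thm:main} and~\ref{thm:cubic}, it lies between $3$ and $9$.

Projective planes are a concrete test for support-based bounds. Label the points
of a plane of order $q$ by distinct numbers, and assign to each line the monic
polynomial of degree $q+1$ which vanishes on its points. Evaluating these
polynomials shows that $\mr(M)\le q+2$, while Theorem~\ref{thm:spectral} gives
$\hr(M)>\sqrt q$. What is the true order of $\hr(M)$?

\end{document}
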